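# Local Maxima of the Normal Mixture Likelihood as Adaptive Estimates of a Bounded, Light-Tailed Density in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Suppose that independent observations $x_1,\dots,x_N$ are drawn from an unknown density $f$ on $\mathbb R^n$, and that one fits to them a mixture

$$p(x)=\sum_{i=1}^m\alpha_ip_i(x),\qquad \alpha_i>0,\quad \sum_{i=1}^m\alpha_i=1,$$

in which $p_i$ is normal with mean $\mu_i$ and positive-definite covariance $\Sigma_i$. For $m\ge2$, the log-likelihood $L(p)=\sum_k\log p(x_k)$ is unbounded. Peters and Walker [17] take a maximum-likelihood estimate to be a *local* maximum of $L$ over the parameters of $m$-component mixtures. In terms of the *sizes* $a_i=N\alpha_i$ and the weights $w_{ik}=\alpha_ip_i(x_k)/p(x_k)$, such an estimate satisfies the likelihood equations

$$\sum_kw_{ik}=a_i,\qquad \sum_kw_{ik}(x_k-\mu_i)=0,\qquad \sum_kw_{ik}(x_k-\mu_i)(x_k-\mu_i)^T=a_i\Sigma_i.\tag{1}$$

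If $m$ is fixed and $f$ is itself a mixture of $m$ components, then one local maximum is consistent. It is shown in [17] that an iteration based on (1) converges locally to it. The authors warn, however, that (1) has many other solutions and that the iterates may be drawn to singular ones. Day [5] noticed that a few nearly coplanar observations produce a local maximum, and Améndola, Drton and Sturmfels [1] showed that the number of solutions can be arbitrarily large. The usual advice, given by Duda and Hart [7], is to keep the highest finite local maximum.

In applications, $f$ is seldom a finite mixture and $m$ is chosen from the data. The available likelihood theory changes the problem. Hathaway [12] constrains the variances, and Chen [4] reviews methods which penalize them. Keribin [14] and Nguyen and Nguyen [16] select a bounded number of components from a compact parameter set. Gassiat and van Handel [8] remove the bound on $m$ for location mixtures. Genovese and Wasserman [9] and Ghosal and van der Vaart [10] obtain rates of convergence over restricted parameter sets.

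The closest result is that of Maugis-Rabusseau and Michel [15]. They obtain adaptive rates for $n=1$, with bounds on the means and variances and an unspecified constant in the penalty. Estimates which need no such bounds are known (see Ashtiani et al. [2]), but they are not likelihood estimates.

A constrained maximum need not solve (1), since it may contain a collapsed component held up by the constraint. Thus these results do not say whether a good solution of (1) exists when $m$ grows with $N$. Nor do they say whether it can be recognized among the others.

We answer both questions for $n\ge2$ and for every bounded density with a finite moment $\int\exp(|x|^\tau)f$, $\tau>0$. Consider all local maxima with any number of components, and select one by maximizing $L-cm\log N$. We show the following.

* If $c\ge n(n+1)$, the selected density achieves, up to logarithmic factors, the best balance between approximation error and number of components offered by *any* normal mixture. It therefore adapts to unknown smoothness.
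* If $n^2-1<c<n(n+1)$, it is still consistent. When $f$ is a finite normal mixture, however, its squared Hellinger error is $N^{-(c-n^2+1)/(n+1)}$ up to logarithmic factors.
* If $0<c<n^2-1$, it becomes singular with respect to $f$.

The main step is an existence theorem. Its proof uses Day's spurious components to cover the observations on which some other component would collapse.

## 2. The selection procedure.

Throughout, $n\ge2$, and $f$ belongs to the class $\mathcal F$ of densities satisfying

$$f\le b,\qquad \int\exp(|x|^\tau)f(x)\,dx\le b,$$

where $b$ and $\tau\in(0,1]$ are fixed. Any given finite normal mixture belongs to such a class. We write $\ell=\log N$ and $R=(3\ell)^{1/\tau}$, and we denote by $B$ the ball of radius $R$ about the origin. The number of parameters in one component is $D=(n+1)(n+2)/2$. We set

$$h^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad K(p,q)=\int p\log(p/q).$$

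Let $\mathcal M$ be the set of all local maxima of $L$, of all orders, and let $m(p)$ be the number of components of $p$. For a constant $c>0$, define

$$J(p)=L(p)-c\,m(p)\,\ell .$$

Let $\hat p$ be any member of $\mathcal M$ with $J(\hat p)\ge\sup_{\mathcal M}J-1$, and put $\hat m=m(\hat p)$. No bound is placed on any parameter or on $m$, and the rule is affine equivariant. The Bayesian information criterion (BIC) is the case $c=D/2$. Our results are expressed through

$$\gamma=\frac{c-n^2+1}{n+1},\qquad e_N(f)=\inf_q\Big\{K(f,q)+\frac{m(q)}N\Big\},$$

where the infimum is over all finite normal mixtures.

The letter $C$ denotes positive constants, not always the same, depending only on $n,b,\tau,c$. We write $X\lesssim Y$ if $X\le\ell^CY$ for large $N$. A statement holds *with high probability* if its probability tends to 1 as $N\to\infty$. This convergence is uniform over $\mathcal F$ unless $f$ is said to be fixed.

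It is convenient to drop the condition that the sizes sum to $N$. For a positive integrable function $q$, put

$$\tilde L(q)=\sum_k\log q(x_k)-N\Big(\int q-1\Big).$$

By rescaling all sizes, one sees that a local maximum of $\tilde L$ over mixtures with arbitrary positive sizes has total size $N$. It therefore belongs to $\mathcal M$.

A *simplex* is a set of $n+1$ observations. With high probability, the sample has the following properties, which we assume from now on.

**(S1)** For all $k$, $x_k\in B$ and $f(x_k)\ge N^{-2}$. Also, $|L(f)|\le N\log\ell$.

**(S2)** Every ellipsoid $E$ contains at most $C(N\operatorname{vol}E+\ell)$ observations.

**(S3)** For every $t>0$, the number of simplices of volume at most $t$ is $\lesssim N^{n+1}t$.

Property (S1) follows from Markov's inequality and the bound $\mathrm E|\log f(x_1)|\le C$. Property (S2) follows from the Vapnik–Chervonenkis inequality [19]: in a class of finite VC dimension, with high probability, every set $A$ contains at most $2N\Pr(A)+C\ell$ observations.

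For (S3), let $y_1,\dots,y_d$ be independent vectors in $\mathbb R^d$, $d\le n$, with densities $\lesssim1$ on the ball of radius $2R$. Then

$$\Pr\big(\max_j|y_j|\le 2R,\ |\det(y_1,\dots,y_d)|\le t\big)\lesssim t.\tag{2}$$

Indeed, it suffices to check this for normal vectors of covariance $R^2I$. Their absolute determinant is $R^d$ times a product of independent variables $\chi_1,\dots,\chi_d$, where $\chi_1$ has bounded density and $\mathrm E\chi_j^{-1}<\infty$ for $j\ge2$. Now (S3) follows from Markov's inequality, applied at the $O(\ell)$ dyadic values of $t$ between $N^{-n-2}$ and 1.

## 3. The existence and convergence results.

Call a normal density *wide* if $|\Sigma|\ge N^{-2}$ and $\Sigma\ge N^{-4}I$. The first theorem says that a true local maximum can compete with every mixture of wide densities.

**Theorem 1.** *Let $n\ge2$ and $f\in\mathcal F$. With high probability, there is a $p^*\in\mathcal M$ such that*

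$$L(p^*)-\ell^2m(p^*)\ \ge\ L(q)-\ell^Cm(q)$$

*simultaneously for all mixtures $q$ of wide normal densities.*

The second theorem applies to every local maximum, however it was found.

**Theorem 2.** *Let $n\ge2$ and $f\in\mathcal F$. With high probability, every $p\in\mathcal M$ with $m\le N$ components satisfies*

$$L(p)-L(f)\le(n+1)\,m\log(N^n/m)+Cm\log\ell,\tag{3}$$

$$Nh^2(p,f)\le2\,[L(f)-L(p)]+Cm\ell,\tag{4}$$

*and every $p\in\mathcal M$, of any order, satisfies*

$$L(p)-L(f)\le(n-1)N\ell+CN\log\ell.\tag{5}$$

Our main result is the following.

**Theorem 3.** *Let $n\ge2$, $f\in\mathcal F$ and $c>0$.*

*(a) If $c>n^2-1$, then, with high probability,*

$$h^2(\hat p,f)+\hat m/N\ \lesssim\ e_N(f)+N^{-\gamma}.$$

*Moreover, $h(\hat p,f)\to0$ in probability for each fixed $f$.*

*(b) If $n^2-1\le c<n(n+1)$ and $f$ is a fixed finite normal mixture, then, with high probability,*

$$N^{-\gamma}\lesssim h^2(\hat p,f)\lesssim N^{-\gamma},\qquad N^{1-\gamma}\lesssim\hat m\lesssim N^{1-\gamma}.$$

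*(c) If $c<n^2-1$, then $\hat m/N\to1/(n+1)$ and $h^2(\hat p,f)\to2$ in probability.*

Since $e_N(f)\ge1/N$, and $\gamma=1$ when $c=n(n+1)$, we obtain at once the

**Corollary.** *Let $n\ge2$, $f\in\mathcal F$ and $c\ge n(n+1)$. With high probability, $h^2(\hat p,f)\lesssim e_N(f)$. In particular:*

*(i) If $f$ is a mixture of $m_0$ normal densities, then $h^2(\hat p,f)\lesssim m_0/N$. For $c<n(n+1)$, this fails even when $f$ is normal.*

*(ii) Suppose that, for some $\beta,A>0$ and all small $\sigma$, there is a normal mixture $q$ with $m(q)\le\sigma^{-n}|\log\sigma|^A$ and $K(f,q)\le\sigma^{2\beta}|\log\sigma|^A$. Then $h^2(\hat p,f)\lesssim N^{-2\beta/(2\beta+n)}$, with the power of $\ell$ depending also on $\beta$ and $A$.*

Approximations as in (ii) are constructed by Shen, Tokdar and Ghosal [18] for $\beta$-Hölder densities, under conditions on the tails and the derivatives. The rate in (ii) is the minimax rate for smoothness $\beta$, up to the logarithmic factor.

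The proofs use two lemmas, which are proved in the appendix. The first counts normal densities.

**Lemma 1.** *Let $j\ge1$ and $N^{-n-3}\le u\le1$. There is a nonrandom set $\mathcal N(j,u)$ of $\lesssim j^{D-1}u^{-n}$ normal densities with the following property. Every normal density $\varphi$ with $|\mu|\le R$, $\Sigma\le R^2I$ and $|\Sigma|^{1/2}\ge u$ satisfies $K(\varphi,\varphi')\le C/j^2$ for some $\varphi'\in\mathcal N(j,u)$.*

For a simplex $S$, let $\varphi_S$ be the normal density with the mean and covariance $\Sigma_S$ of the uniform distribution on its vertices. Then $v_S=|\Sigma_S|^{1/2}$ is a constant multiple of the volume of $S$. Call $S$ *$T$-isolated* if every other observation is at Mahalanobis distance greater than $T$ from $\varphi_S$. Call the first $\lceil N/\ell\rceil$ observations the *reserve*.

**Lemma 2.** *There is a number $\delta_1\lesssim N^{-n}$ for which the following is true. Let $T$ be any fixed power of $\ell$, and call $S$ admissible if it is $T$-isolated and $v_S\le\delta_1$. Each of these statements holds with high probability.*

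*(i) Every observation is a vertex of at least $\ell^3$ admissible simplices which have no other vertex in common and whose other vertices are in the reserve.*

*(ii) There are $(1-o(1))N/(n+1)$ disjoint admissible simplices outside the reserve.*

*(iii) For a given integer sequence $r$ with $N^\eta\le r\le N/\ell^C$, where $\eta>0$ is fixed, there are $r$ disjoint admissible simplices outside the reserve with $v_S\lesssim rN^{-n-1}$.*

*The powers of $\ell$ in these bounds do not depend on $T$.*

**Proof of Theorem 1:** We prove a stronger statement, which will also give the lower bounds in Theorem 3. Put $s_S=(n+1)\varphi_S/N$. We shall choose powers $P'\ge\ell^2$, $P$ and $T$ of $\ell$ so that the following holds on the event in Lemma 2(i). For every family $\mathcal S_0$ of disjoint admissible simplices outside the reserve, there is a $p\in\mathcal M$ with $m(p)\ge|\mathcal S_0|$ and

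$$L(p)-P'\big(m(p)-|\mathcal S_0|\big)\ \ge\ \tilde L\Big(q+\sum_{S\in\mathcal S_0}s_S\Big)-P\,m(q)\tag{6}$$

for all positive combinations $q$ of wide densities. Theorem 1 is the case $\mathcal S_0=\emptyset$.

Say that a component $a\varphi/N$ is *tied* to $S$ if $1\le a\le2n+2$ and $K(\varphi_S,\varphi)\le1$. These conditions define a compact set of parameters. On it,

$$\sum_{x_k\in S}\log\big(a\varphi(x_k)\big)-a=\text{const}+(n+1)\log a-a-(n+1)K(\varphi_S,\varphi).\tag{7}$$

The values of (7) on the boundary of the set fall short of its maximum by at least $1/C$.

By affine invariance, a component tied to an admissible simplex is at least $H=1/(CN\delta_1)\gtrsim N^{n-1}$ at each vertex. Since $n\ge2$, we can choose a power $P'$ of $\ell$ with $P'\ge\ell^2\max(1,N/H)$. Set $P=\ell^2P'$ and $T=P$. By (S3), the density $\varphi$ of a tied component is at most $N^{n+2}$. By isolation, the component is at most $e^{-3P}$ at every observation outside its simplex.

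A *configuration* consists of a family $\mathcal S\supseteq\mathcal S_0$ of disjoint admissible simplices, one component tied to each of them, and finitely many *free* components. The free components are wide and have arbitrary positive sizes. Let $p$ be the sum of all the components, let $m_1$ be the number of free ones, and let $m_2=|\mathcal S\setminus\mathcal S_0|$. We maximize

$$\Phi=\tilde L(p)-Pm_1-P'm_2 .$$

Let $\varphi_0$ be the normal density with mean 0 and covariance $R^2I$. It is wide, and $\varphi_0/N\ge N^{-2}$ on $B$. The configuration $\varphi_0+\sum_{\mathcal S_0}s_S$ has $\Phi\ge-CN\log\ell$. On the other hand, if $s=\int p$, then

$$\tilde L(p)\le N\log(sN^{n+2})-N(s-1).$$

So we need only consider configurations with $s\le C\ell$ and $m_1\le CN\ell/P$, and for these $p\le N^{n+3}$.

A wide density whose parameters leave every compact set tends to zero at each observation. If a free component vanishes along a sequence of configurations, then deleting it raises the limiting value of $\Phi$ by at least $P$. Hence the maximum is attained. We show that no constraint is active at a maximizer.

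*(a) One has $p(x_k)\ge e^{-2P}$ for all $k$.* Otherwise, adding the free component $\varphi_0/N$ gains at least $2P-2\ell$ and costs $P+1$.

*(b) One has $m_2\le3\ell^2$.* Replace all the components tied to $\mathcal S\setminus\mathcal S_0$ by the single free component $\varphi_0/N$. This loses at most $C\ell$ at each of their vertices and nothing at the other observations. Therefore $m_2(P'-C\ell)\le P+1$.

*(c) Every free component is at most $C\ell$ everywhere.* Consider one with size $a$, weights $w_k$ and $v=|\Sigma|^{1/2}$, and put $z_k=\Sigma^{-1/2}(x_k-\mu)$. Stationarity in $a$ gives $\sum w_k=a$. Enlarging $\Sigma$ by a scalar factor is permitted, so $\sum w_k|z_k|^2\le na$. Thus the observations with $|z_k|^2\le2n$ carry weight at least $a/2$, and (S2) gives $a\le C(Nv+\ell)$. Since $v\ge1/N$, the component is at most $a/(Nv)\le C\ell$.

*(d) No free component lies on the boundary of the wide set.* Suppose first that $v=1/N$, so that $a\le C\ell$. Let $Y$ be the set of observations with $w_k>1/2$. Then $|Y|\le2a$, and $p\le C\ell<H$ on $Y$. In particular, no point of $Y$ is a vertex of a simplex in $\mathcal S$.

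Delete the component. Outside $Y$, this loses at most $\sum_{x_k\notin Y}-\log(1-w_k)\le2a$. Now treat the points of $Y$ in turn. If a point is not yet a vertex, add to $\mathcal S$ an admissible simplex $S$ through it, disjoint from those already present, together with the component $s_S$. This is possible by Lemma 2(i), because at most $(n+1)(3\ell^2+C\ell)<\ell^3$ points of the reserve are ever in use.

Afterwards the density on $Y$ is at least $H$, so nothing is lost there. The total cost is at most $2a+|Y|(P'+n+1)\le C\ell P'$, which is less than the saving $P$. This contradicts maximality.

Hence $v>1/N$. The mean and the largest eigenvalue of $\Sigma$ may then be varied freely. Stationarity shows that this eigenvalue is a weighted variance of the observations, so it is at most $R^2$. The least eigenvalue is consequently at least $N^{-2}R^{-2(n-1)}>N^{-4}$.

*(e) No tied component lies on the boundary of its set.* At a vertex of $S$, all the other components together contribute at most $C\ell m_1+Ne^{-3P}\le H/\ell$. At the other observations, (a) shows that the component tied to $S$ has total effect $O(Ne^{-P})$ on $\tilde L$, wherever in its set it lies. As a function of that component, $\tilde L$ therefore equals (7) plus a constant, with uniform error $o(1)$. Its maximum is interior.

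Thus $p$ is an unconstrained local maximum of $\tilde L$, and $p\in\mathcal M$. The left side of (6) is at least the maximum of $\Phi$, and the right side is a value of $\Phi$. This completes the proof.

**Proof of Theorem 2:** Let $p\in\mathcal M$. Put $v_i=|\Sigma_i|^{1/2}$ and

$$W(u)=\sum_{i:\,v_i<u}a_i .$$

By (1), $|\mu_i|\le R$ and $\Sigma_i\le R^2I$.

*Thin components.* Fix a component, drop its index, and put $z_k=\Sigma^{-1/2}(x_k-\mu)$. Equations (1) say that

$$\sum_kw_k\binom1{z_k}\binom1{z_k}^T=aI_{n+1}.$$

The observations with $|z_k|^2\le2n$ thus carry weight at least $a/2$, and (S2) gives

$$a\le C(Nv+\ell).\tag{8}$$

Replace $\Sigma$ by $e^{-2t}\Sigma$. The second derivative of $L$ at $t=0$ is nonpositive, which means that

$$\sum_kw_k(1-w_k)(|z_k|^2-n)^2\le2na .$$

Call $x_k$ *far* if $|z_k|^2>64n(1+a)$. Since $w_k|z_k|^2\le na$, far points have $w_k\le1/2$. Hence $\sum_{\rm far}w_k|z_k|^4\le16na$, and so $\sum_{\rm far}w_k(1+|z_k|^2)\le a/2$. The other observations therefore contribute at least $(a/2)I_{n+1}$ to the matrix above. In particular, there are at least $n+1$ of them.

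If $v\le1/N$, then $a\le C\ell$ by (8). Each observation which is not far is then a vertex of a simplex of volume $\lesssim v$, and these observations carry at least half the weight of the component. Since $\sum_iw_{ik}=1$, we conclude from (S3) that

$$v_i\ge N^{-n-2}\ \text{ for all }i,\qquad W(u)\lesssim N^{n+1}u\ \text{ for }0<u\le1/N.\tag{9}$$

*Discretization.* Let $u\in[N^{-n-3},1/N]$ be a power of 2. Call $j^2\varphi'/N$ an *atom* if $j$ is an integer, $1\le j\le2\sqrt N$, and $\varphi'\in\mathcal N(j,u_j)$. Here $u_j=u$ if $j^2\le C_1\ell$, and $u_j=j^2/(C_1N)$ otherwise, for a large constant $C_1$. Since $D>2n$, the number of atoms is at most

$$A=\ell^C(u^{-n}+N^{D/2}).$$

For each component with $v_i\ge u$, put $j=\lceil\sqrt{a_i}\,\rceil$ and $a_i'=j^2$. By (8), $v_i\ge u_j$. Lemma 1 then supplies an atom $a_i'p_i'/N$ with $a_iK(p_i,p_i')\le C$. Let $q$ be $f/N$ plus the sum of these atoms.

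We compare $q$ with $p$ by the inequality of Dempster, Laird and Rubin [6]. Let $p^{(0)}$ be the part of $p$ with $v_i<u$, and let $w_{0k}=p^{(0)}(x_k)/p(x_k)$. Jensen's inequality gives

$$\log\frac{q(x_k)}{p(x_k)}\ \ge\ \sum_{v_i\ge u}w_{ik}\log\frac{a_i'p_i'(x_k)}{a_ip_i(x_k)}+w_{0k}\log\frac{f(x_k)}{Np^{(0)}(x_k)} .$$

The last logarithm is at least $-C\ell$, by (S1) and (9). By (1), $\sum_kw_{ik}\log(p_i'/p_i)(x_k)=-a_iK(p_i,p_i')$. Also, $a_i'-a_i-a_i\log(a_i'/a_i)\le(a_i'-a_i)^2/a_i'\le4$. Summing over $k$, one obtains

$$\tilde L(q)\ge L(p)-Cm-C\ell W(u).$$

Since $h^2$ is subadditive over components, one also has $Nh^2(p,q)\le C(m+W(u))$.

We now use a union bound in the manner of Barron and Cover [3]. For a nonrandom $q$, the inequality $t\le e^{t-1}$ gives

$$\mathrm E\,e^{\tilde L(q)-L(f)}\le1,\qquad \mathrm E\,e^{[\tilde L(q)-L(f)]/2}\le e^{-Nh^2(q,f)/2}.$$

For $m\le N$, there are at most $(2eA/m)^m$ sums of at most $m$ atoms. Put $t_m=m\log(2eA/m)+m+2\log\ell$. With probability $1-O(1/\ell)$, simultaneously for all $m\le N$, all the $O(\ell)$ values of $u$, and all such $q$,

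$$\tilde L(q)-L(f)\le t_m,\qquad \tilde L(q)-L(f)+Nh^2(q,f)\le2t_m .$$

Rounding $u$ down to a power of 2, we find that, for $m\le N$ and $N^{-n-2}\le u\le1/N$,

$$L(p)-L(f)\le m\log\frac{u^{-n}+N^{D/2}}m+Cm\log\ell+C\ell W(u).\tag{10}$$

Choose $u=mN^{-n-1}\ell^{-C}$, so that $W(u)\le m/\ell$ by (9). Then $u^{-n}\ge N^{n^2}\ge N^{D/2}$, and (10) becomes (3). With the same $u$, the second bound on $\tilde L(q)$ and the inequality $h^2(p,f)\le2h^2(q,f)+2h^2(p,q)$ give (4).

*Arbitrary order.* Integrating (S2) over the level sets of $p_i$ gives $\sum_kp_i(x_k)\le C(N+\ell/v_i)$. Choose $u_0=N^{-n}\ell^{-C}$ so that $W(u_0)\le N/\ell$. Split $p$ into parts $p^{(1)},p^{(2)},p^{(3)}$ according as

$$v_i\ge1/(N\ell),\qquad u_0\le v_i<1/(N\ell),\qquad v_i<u_0.$$

Let $W_j$ be the total size of $p^{(j)}$, and let $X_j=\sum_kp^{(j)}(x_k)$. Then $X_1\lesssim N$, $X_2\lesssim N^n$ and $X_3\le N^{n+3}$. With $w_k^{(j)}=p^{(j)}(x_k)/p(x_k)$, one has

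$$\log p(x_k)\le\log3+\sum_jw_k^{(j)}\log p^{(j)}(x_k).$$

By Jensen's inequality,

$$\sum_kw_k^{(j)}\log p^{(j)}(x_k)\le W_j\log(X_j/W_j)\le W_j\log(X_j/N)+N.$$

Consequently

$$L(p)\le(n-1)\,\ell\,W\big(1/(N\ell)\big)+CN\log\ell.\tag{11}$$

Together with (S1), this gives (5) and completes the proof.

**Proof of Theorem 3:** Since $P'\ge c\ell$ for large $N$, (6) implies that

$$J(\hat p)\ \ge\ \tilde L\Big(q+\sum_{S\in\mathcal S_0}s_S\Big)-P\,m(q)-c\ell\,|\mathcal S_0|-1\tag{12}$$

for all $\mathcal S_0$ and $q$ as in (6).

We first record a consequence of Theorem 2. Suppose that $c\ge n^2-1$ and $J(\hat p)\ge L(f)-\Delta$, where $\Delta\ge0$. If $\Delta>N$, then (5) gives $\hat m\lesssim\Delta$. If $\Delta\le N$, then (5) gives $\hat m\le N$, because $c>n-1$. In that case (3) and (4) give

$$\hat m\Big[(n+1)\log\frac{\hat m}{N^{1-\gamma}}-C\log\ell\Big]\le\Delta,\qquad Nh^2(\hat p,f)\le2\Delta+C\hat m\ell.\tag{13}$$

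Since $h^2\le2$, it follows in both cases that

$$h^2(\hat p,f)+\hat m/N\lesssim\Delta/N+N^{-\gamma}.\tag{14}$$

*Part (a).* Choose a mixture $q=\sum\alpha_iq_i$ of $m$ components with $K(f,q)+m/N\le2e_N(f)$. Form $q'$ by deleting the components which are not wide and adding $\varphi_0/N$. Let $E$ be the set of points of $B$ at which some deleted density $q_i$ exceeds $N^{-2}$.

A deleted density with $v=|\Sigma|^{1/2}<1/N$ exceeds $N^{-2}$ on a set of volume at most $Cv\log^{n/2}(N^2/v)\lesssim1/N$. Any other deleted density does so only within a slab of width $\lesssim N^{-2}$. Hence $\pi=\int_Ef\lesssim m/N$.

We have $q'\ge q$ on $B\setminus E$ and $q'\ge N^{-2}$ on $E$. Therefore

$$L(f)-\tilde L(q')\le X+3\ell\,\#\{k:x_k\in E\}+1,\qquad X=\sum_{x_k\notin E}\log\frac{f(x_k)}{q(x_k)} .$$

Since $\int_Ef\log(f/q)\ge\pi\log\pi$, one has $\mathrm EX\le NK(f,q)+N\pi\log(1/\pi)$. Also $\mathrm Ee^{-X}\le(1+\pi)^N$, so the negative part of $X$ has mean at most $N\pi+1$. By Markov's inequality, $L(f)-\tilde L(q')\lesssim Ne_N(f)$ with high probability. Now (12), applied to $q'$ with $\mathcal S_0=\emptyset$, allows $\Delta\lesssim Ne_N(f)$ in (14). This proves the rate.

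For consistency, fix $f$ and a small $\epsilon>0$. Take finite normal mixtures $g_j\to f$ almost everywhere, and let $\varphi$ be the standard normal density. The functions $\log\{f/((1-\epsilon)g_j+\epsilon\varphi)\}$ are bounded above by $\log(b/(\epsilon\varphi))$, which is integrable against $f$. By Fatou's lemma, there is a fixed finite mixture $q$ with $K(f,q)\le2\epsilon$.

Its components are wide for large $N$, so (12) and the law of large numbers allow $\Delta=3\epsilon N$. By (13), either $\hat m\le N^{1-\gamma/2}$ or $\hat m\ell\le C\epsilon N$. In both cases $h^2(\hat p,f)\le C\epsilon+o(1)$.

*Part (b).* Here $0\le\gamma<1$. Take $r=\lfloor N^{1-\gamma}\ell^{-A}\rfloor$ for a constant $A$, take $\mathcal S_0$ from Lemma 2(iii), and let $q=f$. At each vertex of $S\in\mathcal S_0$, one has $s_S/f\gtrsim N^n/r$. So (12) gives

$$J(\hat p)-L(f)\ \ge\ (n+1)\,r\Big[\log\frac{N^{1-\gamma}}r-C\log\ell\Big]-P\,m(f)-1\ \ge\ r,$$

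provided that $A$ is large. The upper bounds follow from (14) with $\Delta=0$. By (3), $r\le C\hat m\ell$, which is the lower bound on $\hat m$.

To bound the error from below, apply (10) with $u=1/(N\ell^{A'})$, where $A'$ is another constant. Since $c\ge n^2-1\ge\max(n,D/2)$, we obtain

$$r\le\hat m\log(Z/\hat m)+C\ell W(u)\le Z+C\ell W(u),$$

where $Z$ is a power of $\ell$. Thus $W(u)\ge r/(C\ell)$.

Let $E$ be the union of the ellipsoids of Mahalanobis radius $\sqrt{2n}$ of the components with $v_i<u$. Then $\int_E\hat p\ge W(u)/(2N)$, while $\int_Ef\le C\hat mu$. The bounds on $\hat m$ and $W(u)$ do not depend on $A'$, so for large $A'$ the second integral is at most $W(u)/(8N)$. It follows that $h^2(\hat p,f)\ge W(u)/(8N)\gtrsim N^{-\gamma}$.

*Part (c).* Take $\mathcal S_0$ from Lemma 2(ii), and let $q=\varphi_0$. Since $s_S\gtrsim N^{n-1}$ on $S$, (12) gives

$$\frac{J(\hat p)}{N\ell}\ge n-1-\frac c{n+1}-o(1).$$

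On the other hand, with $t=\hat m/N$, (3), (5) and (S1) give

$$\frac{J(\hat p)}{N\ell}\le\min\{(n^2-1)t,\ n-1\}-ct+o(1).$$

Apart from the error term, the right side increases linearly up to $t=1/(n+1)$, where it meets the lower bound, and then decreases linearly. Hence $t\to1/(n+1)$ and $L(\hat p)\ge(n-1-o(1))N\ell$.

By (11), the components with $v_i<1/(N\ell)$ have total size $(1-o(1))N$. Let $E$ be the union of their ellipsoids of Mahalanobis radius $\ell^{1/(2n)}$. Then $\int_E\hat p\to1$, while $\int_Ef\le C\ell^{-1/2}\to0$. Thus $h^2(\hat p,f)\to2$, and the proof is complete.

## 4. Concluding remarks.

For BIC one has $\gamma=3(2-n)/4$. When it is maximized over all local maxima of all orders, it therefore yields an asymptotically singular estimate for every $f\in\mathcal F$ if $n\ge3$. If $n=2$ and $f$ is a finite normal mixture, its error is at least a negative power of $\log N$; we have not decided whether it is consistent in that case. The constant $n(n+1)$ is less than four times that of BIC, and it involves no feature of $f$.

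We have not given an algorithm for finding $\hat p$, and we do not claim that the iteration of [17] reaches it from ordinary starting values. Theorem 2 does apply to whatever local maxima an iteration finds. If $c\ge n^2-1$ and $J$ is maximized over any list of them, then (14) holds, with $\Delta$ the amount, if any, by which the best value of $J$ falls short of $L(f)$. The lower bounds in Theorem 3 concern the exhaustive search.

We have made no attempt to reduce the powers of $\log N$. The restriction $n\ge2$ is essential to our proof of Theorem 1. In two or more dimensions, every observation, however remote, is a vertex of a very flat simplex and can be covered by a component which does not collapse. On the line an isolated observation has no such cover, and we do not know whether Theorem 1 holds there.

## Appendix

**Proof of Lemma 1:** Identify a normal density with the affine map $x\mapsto\mu+Gx$, where $\Sigma=GG^T$ and $G$ is lower triangular with diagonal entries $t_i>0$. These maps form a group of dimension $D-1$. Give it a left-invariant Riemannian metric. Its volume element is a constant multiple of

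$$d\mu\,dG\Big/\prod_it_i^{\,i+1}.$$

Let $\mathcal N(j,u)$ be a maximal $(1/j)$-separated subset of the region in the lemma. Since $K$ is invariant and vanishes to second order on the diagonal, this set has the required approximation property.

The balls of radius $1/(2j)$ about its points are disjoint, and each has volume at least $j^{1-D}/C$. They lie in the region where all entries are at most $CR$ in absolute value and $\prod t_i\ge u/C$. There $\prod t_i^{-i}\lesssim u^{-n}$, and each $\log t_i$ ranges over an interval of length $O(\ell)$. That region therefore has volume $\lesssim u^{-n}$, and the lemma follows.

**Proof of Lemma 2:** The smallest triangles among random points in the plane were studied by Grimmett and Janson [11]. Here we need large disjoint families, in any dimension and with no lower bound on $f$.

Let $\rho$ be a negative power of $\ell$, chosen below, and let $0<\delta\le1$. Call $n+1$ points of $B$ a *$\delta$-simplex* if they lie in a slab of width $\delta$ and every facet has $(n-1)$-dimensional volume at least $\rho$. A $\delta$-simplex has volume $\lesssim\delta$, so each vertex is within $\lesssim\delta$ of the hyperplane through the others. Hence

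$$\Pr(\delta\text{-simplex}\mid\text{any }n\text{ of the vertices})\lesssim\delta.\tag{15}$$

In particular, two distinct simplices are both $\delta$-simplices with probability $\lesssim\delta^2$, even conditionally on one common vertex. A given $\delta$-simplex fails to be $T$-isolated with conditional probability $\lesssim N\delta T^n$. This tends to zero whenever $\delta\lesssim N^{-n}$.

*A weight on $\delta$-simplices.* Cut $B$ into cells by parallel hyperplanes at spacing $\delta$, with a uniformly random unit normal $\omega$ and a uniformly random offset. Call a cell *rich* if its mass under $f$ is at least $\delta/R^2$. For a $\delta$-simplex $S$, define

$$\kappa(S)=\mathrm E\big[\mathbf 1\{S\text{ lies in one rich cell}\}\,(\text{mass of that cell})^{-n}\big],$$

the expectation being over the cells. Put $\kappa=0$ on all other sets of $n+1$ points. If a $\delta$-simplex lies in one cell, then $\omega$ is within $\lesssim\delta$ of a normal to a given facet. This has probability $\lesssim\delta^{n-1}$, so $\kappa\lesssim1/\delta$.

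Fix $y\in B$, suppose that its cell is rich, and draw $n$ points independently from $f$ restricted to that cell. Their projections on $\omega^\perp$ have densities at most $bR^2$, and projection does not increase the volume of a facet. By (2) with $d=n-1$, we can choose $\rho$, independently of $\delta$, so that these points form a $\delta$-simplex with $y$ with probability at least $1-1/\ell$. Thus, when the other vertices are drawn from $f$,

$$\bar\kappa(y):=\mathrm E[\kappa\mid y\text{ is one vertex}]\in[1-1/\ell,\,1]\cdot\Pr(\text{the cell of }y\text{ is rich}).$$

The cells which are not rich have total mass at most $3/R$. Hence $\bar\kappa\le1$ and $\mathrm E\bar\kappa(x_1)\to1$.

Every point of $B$ shares the cell of $y$ with probability at least $\delta/(CR)$, and no cell has mass above $CR^{n-1}\delta$. So the cell of $y$ is rich with probability $\gtrsim1$. Since $\kappa\lesssim1/\delta$, it follows that

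$$\Pr(\delta\text{-simplex}\mid y\text{ is one vertex})\gtrsim\delta\qquad\text{for every }y\in B.\tag{16}$$

In parts (i) and (ii), take $\delta=N^{-n}\ell^{C}$ with $C$ large. Let $\delta_1\lesssim N^{-n}$ be an upper bound for $v_S$ over all $\delta$-simplices. Neither choice involves $T$.

*Part (i).* Condition on an observation $y\in B$. From the other points of the reserve, form $4\lceil\ell^3\rceil$ disjoint groups of equal size $\gtrsim N$. By (15) and (16), the number of $\delta$-simplices formed by $y$ and $n$ points of one group has mean $\gtrsim N^n\delta$ and variance $\lesssim N^n\delta+N^{2n-1}\delta^2$. It is therefore positive with probability at least $3/4$.

The groups are independent. So, except with probability $\exp(-\ell^3/C)$, at least $2\ell^3$ of them supply a $\delta$-simplex through $y$. A union bound extends this to all observations.

It remains to show that, with high probability, no observation $y$ lies in four $\delta$-simplices which are otherwise disjoint and are not $T$-isolated. In the rest of part (i), the powers of $\ell$ may depend on $T$. Given four such simplices $S_j$, choose for each an observation $z_j\notin S_j$ within Mahalanobis distance $T$ of it.

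Suppose first that the $z_j$ are distinct. Each belongs to at most one of the other simplices, and there are six pairs of simplices. So for some pair, say $S_1,S_2$, neither $z_1$ nor $z_2$ lies in $S_1\cup S_2$. The expected number of such arrangements of $2n+3$ observations is $\lesssim N^{2n+3}\delta^4\lesssim N^{3-2n}$, which tends to zero.

Suppose instead that $z_1=z_2=z$. We may assume that $|z-y|\ge N^{-3/2}$, since with high probability no two observations are closer. Put $\delta'=(T+1+2R)\delta$. For every unit vector $\omega$ within $\delta$ of the normal to the slab of $S_2$, one has $|\omega^T(x-y)|\le\delta'$ for all $x\in S_2\cup\{z\}$. These vectors have measure at least $\delta^{n-1}/C$. By Fubini's theorem, the conditional probability of such an $S_2$, given $y$ and $z$, is at most

$$C\delta^{1-n}\cdot\frac{\delta'}{|z-y|}\cdot(R^{n-1}\delta')^n\ \lesssim\ \delta^2N^{3/2}.$$

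The event concerning $S_1$ and $z$ has probability $\lesssim\delta^2$. The expected number of these arrangements is thus $\lesssim N^{2n+2}\delta^4N^{3/2}\lesssim N^{7/2-2n}$, which also tends to zero. This proves (i).

*Part (ii).* We use Kahn's form [13] of the Frankl–Rödl–Pippenger theorem. For every $\epsilon>0$, there is an $\epsilon'>0$, depending only on $\epsilon$ and $n$, with the following property. Suppose that nonnegative weights on the $(n+1)$-subsets of a finite set sum to at most 1 at each point and to at most $\epsilon'$ at each pair of points. Then there is a family of disjoint subsets of positive weight whose cardinality is at least $1-\epsilon$ times the total weight.

Let $N'$ be the number of observations outside the reserve. Give each simplex $S$ among them the weight $\kappa(S)/\binom{N'-1}n$. Let $d(x)$ and $d(x,y)$ be the sums of the weights at a point and at a pair.

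By (15), the conditional mean of $\kappa$ given any $n$ vertices is $\lesssim1$. Also $\kappa^2\lesssim\kappa/\delta$. Consequently $\mathrm E[d(x)\mid x]=\bar\kappa(x)$, and

$$\operatorname{Var}[d(x)\mid x]\lesssim\frac1{N^n\delta}+\frac1N,\qquad \mathrm E\sum_{x\ne y}d(x,y)^2\lesssim\frac N{N^n\delta}+1.$$

By the choice of $\delta$, these are $o(1)$ and $o(N)$. Hence $\mathrm E|d(x)-1|\to0$, and the total weight is $(1+o(1))N/(n+1)$ in probability.

Now make three changes. Discard the simplices which are not $T$-isolated. Discard those containing a pair with $d(x,y)>\epsilon'$; their weight is at most $\sum d(x,y)^2/\epsilon'$. Finally, divide the weight of each remaining $S$ by $\max\{1,\max_{x\in S}d(x)\}$; this removes at most $\sum_x(d(x)-1)_+$. Each change removes expected weight $o(N)$. Kahn's theorem now applies, and (ii) follows because $\epsilon$ is arbitrary.

*Part (iii).* By (16), we can take $\delta=r\ell^CN^{-n-1}$ so that the number $X$ of $\delta$-simplices outside the reserve has mean at least $4r$. By (15), $\operatorname{Var}X\lesssim r+r^2/N$, so $X\ge2r$ with high probability.

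The expected number of intersecting pairs is $\lesssim r^2/N$, which is $o(r)$ if $r\le N/\ell^C$ with $C$ large. Under the same condition, all these simplices have $v_S\le\delta_1$, and the expected number which are not $T$-isolated is $o(r)$. Discarding those which meet another or are not isolated leaves at least $r$. The proof of the lemma is complete.
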